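\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\REV}{\operatorname{REV}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\pos}[1]{[#1]_+}

\title{A Sharp Threshold at One Sample Path\\ for Online Matching with Many Request Types}
\author{Claude}
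\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online resource allocation over $T$ periods when there are $m$ request types with unknown probabilities and each action uses one unit of one resource. Regret independent of $T$ is known to be attainable, with or without historical data. We show that the dependence of the regret on $m$ changes abruptly when the data amount to exactly one sample path. Given one path, a first-order policy has regret $O((K/p_{\min})\log^4(K/p_{\min}))$, where $K$ is the largest menu size and $p_{\min}$ is a lower bound on the arrival probabilities. The hidden constant is absolute, the arrivals may be nonstationary, and no nondegeneracy is assumed. For types of comparable frequency and small menus, the bound is $m^{1+o(1)}$, which is optimal even when the probabilities are known. In contrast, given $(1-\varepsilon)T$ historical requests, every policy has worst-case regret at least $\sqrt{mT}$ up to logarithmic factors, for i.i.d.\ arrivals and horizons up to nearly $m^3$. This rate is attained with no data at all.
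\end{abstract}

\section{Introduction}

We consider a decision maker who serves a sequence of $T$ requests from resources with fixed capacities. Each request has one of $m$ types. The type determines which resources can serve the request and what reward each of them yields. A request must be assigned or rejected when it arrives. This is the matching case of online resource allocation, and it covers display advertising with guaranteed contracts and the fulfillment of single-item orders. Performance is measured by the expected regret against the best allocation in hindsight.

For finitely many types, the regret can be bounded independently of $T$. \citet{JK} proved this for network revenue management under nondegeneracy. \citet{AG}, \citet{BW}, and \citet{VB} removed that assumption in increasingly general models, the last of which includes matching. \citet{LWZ} allow the probabilities to be unknown and solve only $O(\log\log T)$ linear programs (LPs). \citet{LZ} obtain constant regret without solving any LP. Their first-order policy needs only a forecast of the remaining type proportions that has a fixed accuracy. Consequently, one theorem covers known probabilities, unknown probabilities, and nonstationary arrivals with one historical sample path.

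These results fix the number of types and let the horizon grow. Their proofs show that a decision is safe once the forecast error is small relative to the remaining demand of a single type. When $m$ is large, this requires a very long horizon, and we know of no published horizon-free bound for general weighted matching that is better than quadratic in $m$. Such bounds say nothing when $T\le m^2$, which is the usual situation in large applications. The largest experiment of \citet{LZ}, for example, has $85$ million types and at most $10^8$ periods. It is therefore natural to ask whether the loss \emph{per type} can be kept nearly bounded, whatever the size of the network.

A second question is how much data this requires. The model with one historical sample path has been studied by \citet{BKMSW}, \citet{GSW}, \citet{FJW}, and \citet{XSGYJ}, who obtain sublinear regret, near-optimal competitive ratios, or regret polylogarithmic in $T$. In that work, the path is a means of handling nonstationarity. For i.i.d.\ arrivals, the existing theory gives no reason to expect a full path to be needed, since the regret is $O(1)$ without it.

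\subsection{Main results}

We answer both questions. Suppose that every type has probability at least $1/(2m)$ and that the menus have size $m^{o(1)}$. For $T\approx m^\gamma$ with $1<\gamma<3$, the minimax regret is as follows, up to factors $m^{o(1)}$.
\begin{center}
\begin{tabular}{lc}\toprule
Information before the first period & Minimax regret\\\midrule
none & $\sqrt{mT}$\\
$(1-\varepsilon)T$ historical requests, for any fixed $\varepsilon>0$ & $\sqrt{mT}$\\
$T$ historical requests (one sample path) & $m$\\
the arrival probabilities & $m$\\\bottomrule
\end{tabular}
\end{center}
In the worst case, then, one sample path is as good as knowing the distribution, and $99\%$ of a sample path is no better than having no data.

The upper bound (Theorem~\ref{thm:upper}) holds for every horizon and for independent nonstationary arrivals. It does not depend on the capacities, the number of resources, or the gaps between rewards. The policy solves no LP and performs at most $6T$ gradient updates in total, each on the actions of one type. The lower bound (Theorem~\ref{thm:lower}) applies to all policies. It implies that, with less than one path, any regret bound that is independent of $T$ must be at least $m^{2-o(1)}$.

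Our policy takes its penalized primal formulation from \citet{LZ}, and its rule for following a plan from \citet{VB} and \citet{LWZ}. Planning against sampled futures also underlies the policy of \citet{BKK}. The main new ingredients are a stability theorem for the matching LP that holds simultaneously for all plans, and the compression lemma for dual prices from which it follows. The proof also uses sample compression in the sense of \citet{LW}, the interpolation of Maurey and Pisier \citep{Pisier}, and a coupling of \citet{EMZ}. The lower bound uses two priors and Poissonization, as in functional estimation \citep{LNS,WY}. It hides a bit in a parity, an idea familiar from the wiretap channel \citep{Wyner}.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:algorithm} gives the policy and the theorems. Section~\ref{sec:lp} establishes the stability theorem. Sections~\ref{sec:regret} and~\ref{sec:lower} prove the upper and lower bounds, and Section~\ref{sec:conclusion} lists open questions. Proofs of the more standard statements are in the appendix.

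\section{Model and problem formulation}\label{sec:model}

\subsection{Online matching}

There are resources $1,\ldots,d$ with nonnegative integer capacities $B_1,\ldots,B_d$. We represent rejection by a resource $0$ with capacity $B_0=T$. Type $j\in[m]$ has a menu $\cA_j\subseteq\{0,\ldots,d\}$ that contains $0$. Assigning a type $j$ request to $i\in\cA_j$ uses one unit of resource $i$ and earns $r_{ji}\in[0,1]$, with $r_{j0}=0$. We assume that every resource belongs to some menu, and that $K:=\max_j|\cA_j|\ge2$.

In period $t\in[T]$, a policy observes the type $J_t$ and assigns the request to a resource in its menu that has capacity left. Let $\REV_T$ be its total reward, and let $\OPT_T$ be the largest reward of a feasible assignment of $J_1,\ldots,J_T$. The regret is
\[
\Reg_T=\E[\OPT_T]-\E[\REV_T].
\]

Let $\cE=\{(j,i):i\in\cA_j\}$ and $M=|\cE|\le mK$. We view $\cE$ as the edge set of a bipartite graph whose node set $V$ consists of the types and the resources. For $x\in\R^\cE$, put $(Ax)_j=\sum_ix_{ji}$ and $(Wx)_i=\sum_jx_{ji}$. For a demand vector $D\in\R^m$, define
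\begin{equation}\label{eq:objective}
f(x)=r\cdot x-\norm{\pos{Wx-B}}_1,\qquad G(x;D)=f(x)-\norm{Ax-D}_1.
\end{equation}
Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

\subsection{Arrival models}

\noindent\emph{Model A: Independent arrivals with one historical sample path.}
The types $J_t$ are independent, with unknown probabilities $p_{t,j}\ge p_{\min}>0$. The decision maker knows the lower bound $p_{\min}$. Before the first period, it observes an independent copy $J'_1,\ldots,J'_T$ of the arrival sequence. This is Model~3 of \citet{LZ}, with the added requirement that the two paths be independent. It includes the case of known probabilities, in which the copy can be simulated.

\medskip\noindent\emph{Model B: I.i.d.\ arrivals with $H$ historical requests.}
The types are i.i.d.\ with an unknown distribution $p$. Before the first period, the decision maker observes $H$ further independent draws from $p$.

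\section{Algorithm and main results}\label{sec:algorithm}

\subsection{The policy}

Let $\Theta=\max\{\lceil K/p_{\min}\rceil,2^{10}\}$, and note that $mK\le\Theta$. Set $n_1=T$ and $n_{k+1}=\lfloor n_k/2\rfloor$. For each $k$ with $n_k\ge1$, epoch $k$ consists of the periods $T-n_k+1,\ldots,T-n_{k+1}$.

The forecast $\widehat N^k\in\mathbb Z_+^m$ for epoch $k$ counts the types in the last $n_k$ periods of the historical path. There is one exception: when $n_k>\Theta^7$, the last $\Theta^5$ periods are left out of the count. The exception serves only to keep $\log T$ out of the regret bound.

Let $y^k_{ji}$ be the number of times action $(j,i)$ was selected before epoch $k$, whether or not capacity was available. Let $\cU_k=\{e\in\cE:y^k_e>0\}$. The remaining capacity is $C^k=\pos{B-Wy^k}$. A plan allocates the forecast and keeps a \emph{reserve} $\rho_k=n_k/(32\Theta)$ on every action that has been selected so far. The set of plans is
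\[
\cZ_k=\{z\in\R_+^\cE:\ Az=\widehat N^k,\ z_e\ge\rho_k\text{ for }e\in\cU_k\}.
\]
If this set is empty, we drop the reserve constraints from its definition. The policy approximately maximizes
\begin{equation}\label{eq:plan}
f(y^k+z)=f(y^k)+r\cdot z-\norm{\pos{Wz-C^k}}_1
\end{equation}
over $\cZ_k$, which is a product of shifted simplices, one for each type.

To do so, it takes $I_k=\lceil\sqrt{n_kT}/m\rceil$ steps of the accelerated projected gradient method of \citet{BT}, starting from any plan. With $\beta=2/I_k$ and $\gamma_i=\beta\sum_{j:i\in\cA_j}\widehat N^k_j$, the gradient step at a point $z$ is
\begin{equation}\label{eq:step}
\lambda_i=\min\Bigl\{1,\frac{\pos{(Wz-C^k)_i}}{\gamma_i}\Bigr\},\qquad
z_j\leftarrow\Pi_j\Bigl(z_j+\beta\widehat N_j^k\,(r_{ji}-\lambda_i)_{i\in\cA_j}\Bigr).
\end{equation}
Here $\Pi_j$ is the Euclidean projection onto the simplex of type $j$. Types with $\widehat N_j^k=0$ and resources with $\gamma_i=0$ are skipped.

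\begin{algorithm}[ht]
\caption{First-order policy with reserves}\label{alg}
\begin{algorithmic}[1]
\For{each epoch $k=1,2,\ldots$}
\State Compute $z^k\in\cZ_k$ by $I_k$ accelerated steps of the form \eqref{eq:step}, and set $z\gets z^k$.
\For{each period $t$ of epoch $k$}
\State Observe $j=J_t$, select $i\in\cA_j$ with the largest $z_{ji}$, and set $z_{ji}\gets z_{ji}-1$.
\State Assign the request to $i$ if $i$ has capacity left, and reject it otherwise.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:opt}
The plan $z^k$ maximizes \eqref{eq:plan} over $\cZ_k$ to within $\epsilon_k:=2mK\sqrt{n_k/T}$. Moreover, $\sum_k\epsilon_k\le7\Theta$, and Algorithm~\ref{alg} updates at most $6T$ blocks $z_j$ by gradient steps.
\end{lemma}

\subsection{Main results}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, in Model A, Algorithm~\ref{alg} satisfies
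\[
\Reg_T\le C\,\frac{K}{p_{\min}}\log^4\frac{K}{p_{\min}}
\]
for every horizon $T$ and all menus, rewards, and capacities.
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix $\varepsilon\in(0,1)$, let $m$ be sufficiently large in terms of $\varepsilon$, and put $L_\varepsilon=(\log m)^{50/\varepsilon}$. Let $T=ms$ for an integer $s$ with $L_\varepsilon\le s\le m^2/L_\varepsilon$. There are menus, rewards, and capacities with $m$ types and $K\le L_\varepsilon$ for which the following holds. In Model B with $H\le(1-\varepsilon)T$, every policy has
\[
\Reg_T\ge\sqrt{mT}/L_\varepsilon
\]
for some distribution $p$ with all entries in $[1/(2m),2/m]$.
\end{theorem}

The two remaining bounds in the table of the introduction follow from standard arguments. Part (i) below uses dual gradient descent \citep{BLM}.

\begin{proposition}\label{prop:standard}
\textup{(i)} In Model B with $H=0$, some policy has $\Reg_T\le2\sqrt{mKT}$.
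\textup{(ii)} For $m\ge4$ and $T=ms$ with an integer $s\ge C$, there is an instance with $K=2$ and known uniform probabilities on which every policy has $\Reg_T\ge cm$.
\end{proposition}

Define $\mathcal R(m,T,H)=\sup\inf\sup\Reg_T$ in Model B. The outer supremum is over rewards, capacities, and menus with $K\le\exp(\sqrt{\log m})$. The infimum is over policies, and the inner supremum is over distributions with $\min_jp_j\ge1/(2m)$. The three results above give the following threshold.

\begin{corollary}\label{cor}
Fix $\gamma\in(1,3)$ and $\alpha\ge0$, and let $T=m\lceil m^{\gamma-1}\rceil$. As $m\to\infty$,
\[
\mathcal R(m,T,\lfloor\alpha T\rfloor)=
\begin{cases}m^{(1+\gamma)/2+o(1)},&\alpha<1,\\ m^{1+o(1)},&\alpha\ge1.\end{cases}
\]
\end{corollary}

\subsection{Overview of the analysis}

At the start of epoch $k$, the vector $y^k+z^k$ allocates a hybrid sequence made of the actual past and the historical future. During the epoch, one block of historical requests is replaced by actual requests. We show that the allocation can be adapted to the new hybrid at a small expected cost, while moving no coordinate by more than $\rho_k-\rho_{k+1}$. The reserves ensure that such a move does not undo a past decision.

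The difficulty is that the allocation was computed from the very block that is being replaced. We therefore prove a statement that holds for all allocations at once. By duality, it concerns the LP values under all perturbations $\xi$ of the rewards, with a charge proportional to $\norm\xi_1$. Gaussian interpolation reduces it to counting the optimal dual solutions that these perturbations can produce at a fixed demand. We show that each such solution is determined, to accuracy $\delta$, by its values at about $\norm\xi_1/\delta$ nodes.

This argument needs the two blocks to have the same distribution, which is why it uses a full path. For the lower bound, we build a network whose hindsight optimum computes parities of bits encoded in the arrival probabilities. The $T$ actual requests reveal almost all of these parities. With $(1-\varepsilon/2)T$ requests, every parity involves many unreadable bits, and the policy learns almost nothing about it.

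\section{Properties of the matching LP}\label{sec:lp}

\subsection{A uniform stability theorem}

Fix a box $Q=x^\circ+[0,R]^\cE$ with $x^\circ\ge0$. For $\xi\in\R^\cE$ and $h>0$, define
\[
\Psi(D;\xi)=\max_{x\in Q}\{G(x;D)+\xi\cdot x\},\qquad
\Gamma_h(D',D)=\sup_{\xi}\{\Psi(D';\xi)-\Psi(D;\xi)-h\norm\xi_1\}.
\]
Each $\Psi(\cdot\,;\xi)$ is $1$-Lipschitz in the $\ell_1$ norm. In particular, $|\Gamma_h(D',D)|\le\norm{D-D'}_1$.

\begin{lemma}\label{lem:transport}
For every $x\in Q$, there is $\widetilde x\in Q$ with $\norm{\widetilde x-x}_\infty\le h$ and
\[
G(\widetilde x;D)\ge G(x;D')-\Gamma_h(D',D).
\]
\end{lemma}

\begin{proof}
By LP duality, the maximum of $G(\widetilde x;D)$ over such $\widetilde x$ equals $\inf_\xi\{\Psi(D;\xi)-\xi\cdot x+h\norm\xi_1\}$. The claim follows because $-\xi\cdot x\ge G(x;D')-\Psi(D';\xi)$.
\end{proof}

\begin{theorem}\label{thm:stability}
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
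\item If $\norm{D-D'}_1\le h$, then $\Gamma_h(D',D)=\Psi(D';0)-\Psi(D;0)$.
\item Let $N$ be the vector of type counts of $n$ independent requests with arbitrary distributions, and let $N'$ be an independent copy of $N$. If $R\ge\max\{n,M,2\}$, then, for every $D^\circ\in\R^m$,
\[
\E\,\Gamma_h(D^\circ+N',D^\circ+N)\le C\Bigl(\frac{n\log^3R}{h}+m\sqrt{\log R}\Bigr).
\]
\end{enumerate}
\end{theorem}

Part (i) is a sensitivity bound of the classical kind. For equally likely types, it applies only when $h$ is at least of order $\sqrt{mn}$. Part (ii) remains useful when $h$ is of order $n/m$, the demand of a single type. The rest of this section proves the theorem.

\subsection{The smoothed dual}

Let $v_j\in[-1,1]$ be the multiplier of the demand penalty of type $j$ in \eqref{eq:objective}. Let $-v_i\in[0,1]$ be the multiplier of the capacity penalty of resource $i$. For $g\ge0$, define
\begin{align*}
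\varphi_j(z)&=D_jz-g\sqrt{1-z^2},&&z\in[-1,1],\\
\varphi_i(z)&=-B_iz-g\sqrt{1-(2z+1)^2},&&z\in[-1,0],\\
\psi_e(z)&=x_e^\circ(r_e-z)+\tfrac R2\bigl(r_e-z+\sqrt{(r_e-z)^2+g^2}\bigr),&&z\in\R,
\end{align*}
and
\[
\mathcal J_\xi(v)=\sum_{b\in V}\varphi_b(v_b)+\sum_{e=(j,i)\in\cE}\psi_e(v_j-v_i-\xi_e),\qquad
\Psi_g(D;\xi)=\min_v\mathcal J_\xi(v).
\]
The minimax theorem gives $\Psi_0=\Psi$. Since $|V|\le2M$,
\begin{equation}\label{eq:smoothing}
|\Psi_g-\Psi|\le gM(2+R/2).
\end{equation}
Now let $g>0$. Each $\varphi_b$ is $g$-strongly convex and has infinite slope at the ends of its interval. The minimizer $v(D;\xi)$ is therefore unique and interior. Let $u(D;\xi)\in[-1,1]^m$ be its restriction to the types. By the envelope theorem, $\nabla_D\Psi_g(D;\xi)=u(D;\xi)$.

Fix $D$ and $\xi$, and write $v=v(D;\xi)$. We study the \emph{unperturbed} objective $\mathcal J_0(v+w)$ as a function of the displacement $w$. For an edge $e=(j,i)$, define the \emph{push} of $i$ on $j$, and that of $j$ on $i$, by
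\[
P_{ij}(w)=\psi_e'(v_j-v_i-\xi_e)-\psi_e'(v_j-v_i+w_j-w_i),\qquad P_{ji}(w)=-P_{ij}(w).
\]
For either orientation $(a,b)$ of $e$, the push $P_{ab}$ is a nonincreasing function of $w_b-w_a$. It satisfies $|P_{ab}|\le R$, and
\begin{equation}\label{eq:push}
P_{ab}(w)>0\quad\Longrightarrow\quad w_b-w_a\le|\xi_e|.
\end{equation}
Let $\sigma_b(z)=\varphi_b'(v_b+z)-\varphi_b'(v_b)$. Since $\nabla\mathcal J_\xi(v)=0$, the \emph{force} $F_b(w):=-\partial\mathcal J_0(v+w)/\partial w_b$ equals
\[
F_b(w)=\sum_{a\sim b}P_{ab}(w)-\sigma_b(w_b).
\]

We will repeatedly compare two displacements. Suppose that, for some $\vartheta\ge0$ and $Z\subseteq V$, we have $w-\widetilde w\ge\vartheta$ on $Z$ and $w-\widetilde w\le\vartheta$ off $Z$. Pushes inside $Z$ cancel, so
\begin{equation}\label{eq:compare}
\sum_{b\in Z}\bigl[F_b(\widetilde w)-F_b(w)\bigr]
=\sum_{b\in Z}\bigl[\sigma_b(w_b)-\sigma_b(\widetilde w_b)\bigr]
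+\sum_{\substack{a\in Z,\ b\notin Z\\ a\sim b}}\bigl[P_{ab}(w)-P_{ab}(\widetilde w)\bigr].
\end{equation}
Every term on the right is nonnegative, and the term of node $b$ is at least $g(w_b-\widetilde w_b)$.

\subsection{Compression of the dual solutions}

\begin{lemma}\label{lem:compression}
Let $R\ge\max\{M,2\}$ and $g=R^{-2}$. For every $D\in\R^m$, $\kappa>0$, and $\delta\in(0,1]$, the set $\{v(D;\xi):\norm\xi_1\le\kappa\}$ can be covered by at most
\[
\exp\bigl(C\kappa\,\delta^{-1}\log^3(R/\delta)\bigr)
\]
balls of radius $\delta$ in the $\ell_\infty$ norm.
\end{lemma}

\begin{proof}
Choose a positive integer $L\le C\log(R/\delta)$ such that $\eta:=\delta/(L+1)$ satisfies $(3/4)^{L-1}RM\le g\eta$. Fix $\xi$ with $\norm\xi_1\le\kappa$, and let $v=v(D;\xi)$. We will find a small set of nodes such that minimizing $\mathcal J_0$, with these nodes held near their values in $v$, recovers $v$ to within $\delta$.

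\medskip\noindent\emph{Step 1: Ceilings and loads.}
For a vector of ceilings $\mathbf c\in\R_+^V$, let $w^{\mathbf c}$ minimize $\mathcal J_0(v+w)$ subject to $0\le w\le\mathbf c$. At this minimizer, $F_b\ge0$ if $w_b>0$, and $F_b\le0$ if $w_b<\mathbf c_b$. For a node with $\mathbf c_b>0$, call $\pos{F_b(w^{\mathbf c})}$ its \emph{load}. Only nodes at their ceilings carry load, and the total load is $\sum_{b:w_b>0}F_b(w^{\mathbf c})$.

Let $\widetilde{\mathbf c}\le\mathbf c$, with minimizers $\widetilde w$ and $w$. We record three facts.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \emph{We have $\widetilde w\le w$.} On the set $\{\widetilde w>w\}$, we have $F_b(\widetilde w)\ge0\ge F_b(w)$. By \eqref{eq:compare} with the two vectors exchanged, this set is empty.
\item \emph{A node with $\widetilde{\mathbf c}_b=\mathbf c_b>0$ has no more load under $\widetilde{\mathbf c}$ than under $\mathbf c$.} If it carries load under $\widetilde{\mathbf c}$, then $\widetilde w_b=w_b$ by (a). The claim follows because $F_b$ is nondecreasing in the other coordinates.
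\item \emph{If $\widetilde{\mathbf c}$ and $\mathbf c$ vanish on the same nodes, the total load under $\widetilde{\mathbf c}$ is at least that under $\mathbf c$.} This follows from \eqref{eq:compare} with $Z=\{w>0\}$ and $\vartheta=0$.
\end{enumerate}
Let $\Lambda(S,\tau)$ be the total load when the ceiling is $0$ on $S$ and $\tau>0$ elsewhere. It is at most the total push into $\{w>0\}$, so $\Lambda(S,\tau)\le RM$.

In Steps 2 and 3 we prove that, for every $S\subseteq V$ and $\tau\ge2\eta$, there is a set $Y$ with
\begin{equation}\label{eq:contraction}
|Y|\le32\kappa/\eta,\qquad\Lambda(S\cup Y,\tau)\le\tfrac34\,\Lambda(S,\tau-\eta).
\end{equation}
If $\Lambda(S,\tau)=0$, we can take $Y=\emptyset$, so assume that $\Lambda(S,\tau)>0$.

\medskip\noindent\emph{Step 2: A few nodes intercept half of the load.}
Let $w$ be the minimizer that defines $\Lambda(S,\tau)$. The positive pushes $P_{ab}(w)$ form a flow. At a node with $w_b>0$, its net inflow is $F_b(w)+\sigma_b(w_b)\ge F_b(w)\ge0$. Thus all sources have $w_b=0$. By flow decomposition, there is a weighted family of simple directed paths with the following properties. Each path runs from a node with $w=0$ to a node with $w=\tau$. The total weight of the paths ending at $b$ is the load of $b$. The total weight of the paths using an arc $(a,b)$ is at most $\pos{P_{ab}(w)}$.

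Give edge $e$ the length $|\xi_e|$. By \eqref{eq:push}, every path has length at least $\tau$. The \emph{tail} of a path consists of its nodes within distance $\eta/4$ of its end, measured along the path. Again by \eqref{eq:push}, $w\ge\tau-\eta/4$ on every tail.

Put $\theta_b=\sum_{e\ni b}|\xi_e|$, so that $\sum_b\theta_b\le2\kappa$. The path arcs that enter the nodes of a tail have total length greater than $\eta/4$. Hence the sum of $\theta_b$ over a tail is at least $\eta/4$. Select each node independently with probability $\min\{1,8\theta_b/\eta\}$. The expected number of selected nodes is at most $16\kappa/\eta$, and each tail is missed with probability at most $e^{-2}$.

Since $1/2+2e^{-2}<1$, Markov's inequality yields a set $Y$ of at most $32\kappa/\eta$ nodes that meets the tails of paths of total weight at least $\Lambda(S,\tau)/2$. We discard the nodes of $Y$ that lie in no tail. Then $w\ge\tau-\eta/4$ on $Y$, and $Y\cap S=\emptyset$.

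\medskip\noindent\emph{Step 3: Lowering these nodes.}
Lower the ceiling on $Y$ to $\tau-\eta$. Let $\widetilde w$ be the new minimizer, and let $\Lambda_Y$ be the load on $Y$ under the new ceilings. We claim that
\begin{equation}\label{eq:absorb}
\Lambda_Y\ge\Lambda(S,\tau)/3.
\end{equation}
The difference $\zeta=w-\widetilde w$ is nonnegative, and it is at least $3\eta/4$ on $Y$. Draw $\vartheta$ uniformly from $(0,3\eta/4)$, and let $Z=\{\zeta>\vartheta\}$. This set contains $Y$ and is disjoint from $S$. The nodes of $Z\setminus Y$ are below their ceilings in $\widetilde w$, so $F_b(\widetilde w)\le0$ there. By \eqref{eq:compare},
\begin{equation}\label{eq:count}
\Lambda_Y\ge\sum_{b\in Z}F_b(w)+\sum_{\substack{a\in Z,\ b\notin Z\\ a\sim b}}\bigl[P_{ab}(w)-P_{ab}(\widetilde w)\bigr].
\end{equation}
The first sum is the weight of the paths that end in $Z$. The second sum is at least the weight of the paths that leave $Z$ through an arc with $P_{ab}(\widetilde w)\le0$.

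Consider a path whose tail meets $Y$. It is counted in \eqref{eq:count} unless some arc $(a,b)$ inside its tail leaves $Z$ and has $P_{ab}(\widetilde w)>0$. For an arc with $P_{ab}(\widetilde w)>0$, \eqref{eq:push} gives
\[
\zeta_a-\zeta_b\le|\xi_e|-(w_b-w_a).
\]
The right side is nonnegative on every arc of the path. Its sum over the arcs inside the tail is at most $\eta/4$, because $w$ attains its maximum at the end of the path. An arc leaves $Z$ only if $\zeta_b\le\vartheta<\zeta_a$. The path therefore fails to be counted with probability at most $(\eta/4)/(3\eta/4)=1/3$. Taking expectations in \eqref{eq:count} gives $\Lambda_Y\ge\frac23\cdot\frac12\Lambda(S,\tau)$, which is \eqref{eq:absorb}.

By (c), the total load of $\widetilde w$ is at most $\Lambda(S,\tau-\eta)$. By (b), $\Lambda(S\cup Y,\tau)$ is at most the load of $\widetilde w$ outside $Y$, and it is also at most $\Lambda(S,\tau)$. Therefore,
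\[
\Lambda(S\cup Y,\tau)\le\Lambda(S,\tau-\eta)-\Lambda_Y\le\Lambda(S,\tau-\eta)-\tfrac13\Lambda(S\cup Y,\tau).
\]
This proves \eqref{eq:contraction}.

\medskip\noindent\emph{Step 4: Reconstruction.}
Start from $S=\emptyset$ and apply \eqref{eq:contraction} with $\tau=2\eta,\ldots,L\eta$. We obtain a set $S^+$ with $|S^+|\le32\kappa L/\eta$ and $\Lambda(S^+,L\eta)\le g\eta$. Let $w$ be the corresponding minimizer.

Let $S\supseteq S^+$, and let $w^*$ minimize $\mathcal J_0(v+\cdot)$ when the coordinates in $S$ are fixed at interior values in $[-\eta,\eta]$. The set $Z=\{w^*-w>\eta\}$ is disjoint from $S$, so $F_b(w^*)=0$ on $Z$. If $Z$ were nonempty, \eqref{eq:compare} would give $\sum_{b\in Z}F_b(w)>g\eta$, contradicting the bound on the load. Hence $w^*\le w+\eta\le\delta$.

The properties of the pushes that we used are preserved under $w\mapsto-w$. There is therefore a set $S^-$, with the same size bound, that guarantees $w^*\ge-\delta$. Take $S=S^+\cup S^-$.

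Finally, fix a grid of at most $3/\eta$ interior points in the interval of each node, such that every point of the interval is within $\eta$ of the grid. We have shown that $v$ is within $\delta$ of the minimizer of $\mathcal J_0$ with at most $64\kappa L/\eta$ coordinates fixed at grid points. This minimizer depends on $\xi$ only through the chosen coordinates and grid points. The number of choices is at most $(1+3|V|/\eta)^{64\kappa L/\eta}$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stability}}

We need a Gaussian approximation. Its proof, given in the appendix, applies the argument of \citet{EMZ} to summands that are not identically distributed.

\begin{lemma}\label{lem:coupling}
Let $a_1,\ldots,a_n\in\R^m$ have Euclidean norm at most one, and let $X=\sum_t\varsigma_ta_t$ for independent uniform signs $\varsigma_t$. There is a coupling of $X$ with a centered Gaussian vector $Z$ of the same covariance such that $\E\norm{X-Z}_1\le Cm\sqrt{\log(2n)}$.
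\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
(i) Let $g>0$ and $w=v(D;0)-v(D;\xi)$, so that $F(w)=0$. For $0<\vartheta<\max_bw_b$, sum the equations $F_b(w)=0$ over $\{w>\vartheta\}$. The result shows that some arc $(a,b)$ with $w_a\le\vartheta<w_b$ has a positive push. By \eqref{eq:push}, the interval $(0,\max_bw_b)$ is covered by intervals of total length at most $\norm\xi_1$. The same holds for $-w$. Hence $\norm{u(D;\xi)-u(D;0)}_\infty\le\norm\xi_1$ for every $D$.

Integrating from $D$ to $D'$ and letting $g\to0$ gives
\[
\Psi(D';\xi)-\Psi(D;\xi)\le\Psi(D';0)-\Psi(D;0)+\norm\xi_1\norm{D-D'}_1.
\]
The supremum that defines $\Gamma_h$ is thus attained at $\xi=0$.

(ii) Let $J_t$ and $J'_t$ be the requests counted by $N$ and $N'$, and put $a_t=(\mathbf e_{J_t}-\mathbf e_{J'_t})/2$. Swapping each pair with probability $1/2$ does not change the joint distribution. Conditionally on the pairs, we may therefore replace $(D^\circ+N',D^\circ+N)$ by $(\mu-X,\mu+X)$, where $\mu$ is fixed and $X=\sum_t\varsigma_ta_t$.

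By Lemma~\ref{lem:coupling}, replacing $X$ by a Gaussian vector $Z$ costs at most $Cm\sqrt{\log R}$. By \eqref{eq:smoothing}, replacing $\Psi$ by $\Psi_g$ with $g=R^{-2}$ costs at most $4$.

Let $Z'$ be an independent copy of $Z$, and let $Z_\tau=Z\cos\tau+Z'\sin\tau$. Then
\[
\Psi_g(\mu-Z;\xi)-\Psi_g(\mu+Z;\xi)=\int_0^\pi u(\mu+Z_\tau;\xi)\cdot\dot Z_\tau\,d\tau.
\]
For each $\tau$, the vectors $Z_\tau$ and $\dot Z_\tau$ are independent copies of $Z$. We move the supremum over $\xi$ inside the integral and condition on $Z_\tau$. Since $\E[u(D;0)\cdot Z]=0$ for fixed $D$, it remains to show that, for every fixed $D$,
\begin{equation}\label{eq:offset}
\E\sup_\xi\bigl\{\pi\,(u(D;\xi)-u(D;0))\cdot Z-h\norm\xi_1\bigr\}\le Cn\log^3R/h.
\end{equation}

Let $X_\kappa$ be the supremum of $\pi(u(D;\xi)-u(D;0))\cdot Z$ over $\norm\xi_1\le\kappa$. It is nonnegative. For every $u\in\R^m$, the variance of $u\cdot Z$ is at most $n\norm u_\infty^2$. Dudley's inequality bounds any fixed moment norm of the oscillation of a Gaussian process by a constant times its entropy integral \citep[Section~8.1]{Vershynin}. Together with Lemma~\ref{lem:compression}, it gives
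\[
(\E X_\kappa^4)^{1/4}\le C\sqrt n\int_0^1\sqrt{\kappa\,\delta^{-1}\log^3(R/\delta)}\,d\delta\le C\sqrt{n\kappa\log^3R}.
\]
Put $\kappa_l=4^l\,n\log^3R/h^2$ for $l\ge0$. Then $(\E X_{\kappa_l}^4)^{1/4}\le C2^lh\kappa_0$. Split the supremum in \eqref{eq:offset} according to the size of $\norm\xi_1$, and use $\pos{x-b}\le x^4/b^3$ for $b>0$. The left side of \eqref{eq:offset} is at most
\[
\E X_{\kappa_0}+\sum_{l\ge1}\E\pos{X_{\kappa_l}-h\kappa_{l-1}}\le Ch\kappa_0\Bigl(1+\sum_{l\ge1}4^{-l}\Bigr).
\]
Since $h\kappa_0=n\log^3R/h$, this proves \eqref{eq:offset}.
\end{proof}

\section{Regret analysis}\label{sec:regret}

\subsection{One-epoch loss}

Define
\[
x^k=y^k+z^k,\qquad D^k=Ax^k,\qquad V_k=f(x^k)=G(x^k;D^k).
\]
For the index that follows the last epoch, set $z^k=0$. The final value of $V_k$ is at most $\REV_T$, because exactly $\norm{\pos{Wy^k-B}}_1$ of the selected actions found no capacity, and each of them had reward at most one.

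Let $N^k$ and $N'^k$ count the actual and the historical requests of epoch $k$. Put
\[
\Delta^k=D^{k+1}-D^k=N^k+\widehat N^{k+1}-\widehat N^k,\qquad h_k=\rho_k-\rho_{k+1}\ge\frac{n_k}{64\Theta}.
\]
Let $\cG_k$ be the event that $\widehat N^l_j\ge p_{\min}n_l/2$ for all $j$ and for $l\in\{k,k+1\}$. If $n_k\ge2$, then $n_{k+1}\ge n_k/3$. Also, $\widehat N^l$ counts at least $3n_l/4$ requests. The Chernoff bound therefore gives
\begin{equation}\label{eq:good}
\Prob(\cG_k^c)\le2\Theta\exp\bigl(-n_k/(72\Theta)\bigr).
\end{equation}

\begin{lemma}\label{lem:epoch}
On every sample path, $V_k-V_{k+1}\le2n_k$. If $n_k\ge32\Theta$, the event $\cG_k$ occurs, and the box $Q$ contains $x^k$, then
\[
V_k-V_{k+1}\le\Gamma_{h_k}(D^k,D^{k+1})+2\sum_j\pos{\Delta^k_j-h_k}+\epsilon_{k+1}.
\]
Moreover, for $Q=[0,T]^\cE$, we have $V_1\ge\Psi(D^1;0)-\epsilon_1$.
\end{lemma}

\begin{proof}
Both $x^k$ and $x^{k+1}$ are obtained from $y^k$ by adding a nonnegative vector of total mass at most $n_k$. Adding one unit changes $f$ by at most one, which proves the first claim.

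For the other claims, we use a repair operation. Suppose that $x\ge b\ge0$ and $Ab\le D$. For each type with $(Ax)_j>D_j$, lower its coordinates toward $b$ until equality holds. For each type with $(Ax)_j<D_j$, raise its rejection coordinate until equality holds. Each unit of change removes one unit of demand penalty and reduces $f$ by at most one. The result $x'$ satisfies
\begin{equation}\label{eq:repair}
x'\ge b,\qquad Ax'=D,\qquad f(x')\ge G(x;D).
\end{equation}
Since $\cU_1=\emptyset$, the last claim follows from \eqref{eq:repair} with $b=0$ and from Lemma~\ref{lem:opt}.

Now assume the conditions of the second claim. On $\cG_k$, the reserve constraints are feasible in epochs $k$ and $k+1$. Let $z=x^k-y^{k+1}$ be the working vector of Algorithm~\ref{alg} at the end of epoch $k$. Its entries for type $j$ sum to $\Sigma_j:=\widehat N_j^{k+1}-\Delta_j^k$.

An action of $\cU_k$ that was not selected in epoch $k$ has $z_e\ge\rho_k$. An action of type $j$ that was selected had the largest entry of its type at its last selection, so $z_e\ge\Sigma_j/|\cA_j|-1$. Hence
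\[
\sum_{e\in\cU_{k+1}}\pos{\rho_k-z_e}\le\sum_j\pos{K(\rho_k+1)-\Sigma_j}\le\sum_j\pos{\Delta_j^k-h_k}=:o.
\]
The second inequality uses $\widehat N_j^{k+1}\ge Kn_k/(6\Theta)\ge5K\rho_k$, together with $\rho_k\ge1$ and $h_k\le\rho_k$.

Lemma~\ref{lem:transport} gives $\widetilde x\ge0$ with $\norm{\widetilde x-x^k}_\infty\le h_k$ and $G(\widetilde x;D^{k+1})\ge V_k-\Gamma_{h_k}(D^k,D^{k+1})$. Let $b_e=y_e^{k+1}+\rho_{k+1}$ for $e\in\cU_{k+1}$, and let $b_e=0$ otherwise. For $e\in\cU_{k+1}$, we have $b_e-\widetilde x_e\le\rho_k-z_e$. Replacing $\widetilde x$ by $\max\{\widetilde x,b\}$ therefore adds mass at most $o$ and reduces $G$ by at most $2o$.

Since $Ab\le D^{k+1}$, we can apply \eqref{eq:repair}. We obtain $x'$ with $x'-y^{k+1}\in\cZ_{k+1}$ and $f(x')\ge V_k-\Gamma_{h_k}(D^k,D^{k+1})-2o$. Finally, $V_{k+1}\ge f(x')-\epsilon_{k+1}$ by Lemma~\ref{lem:opt}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

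Let $\bar n=300\Theta\log\Theta$. The numbers $n_k$ decrease geometrically, so \eqref{eq:good} implies
\begin{equation}\label{eq:badsum}
\sum_{k:\,n_k>\bar n}n_k\Prob(\cG_k^c)\le C.
\end{equation}
We treat three groups of epochs, some of which may be empty.

\medskip\noindent\emph{Step 1: Epochs with $n_k>\Theta^5$.}
Use the box $Q=[0,T]^\cE$. In these epochs $\Delta^k=N^k-N'^k$, except in the last epoch with $n_k>\Theta^7$. In that epoch, $\Delta^k$ also contains the omitted historical requests, and there are $\Theta^5\le h_k/2$ of them. Hoeffding's inequality for each type gives
\[
\Prob(\norm{\Delta^k}_1>h_k)\le2m\exp\Bigl(-\frac{h_k^2}{8m^2n_k}\Bigr)\le2\Theta\exp(-cn_k/\Theta^4).
\]
Since $n_k/\Theta^4>\Theta$, the sum of $n_k\Prob(\norm{\Delta^k}_1>h_k)$ over these epochs is at most $C$.

We always have $\norm{\Delta^k}_1\le2n_k$. Lemma~\ref{lem:epoch} and Theorem~\ref{thm:stability}(i) therefore give
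\[
V_k-V_{k+1}\le\Psi(D^k;0)-\Psi(D^{k+1};0)+\epsilon_{k+1}+4n_k\mathbf 1\{\cG_k^c\text{ or }\norm{\Delta^k}_1>h_k\}.
\]
Let $k_1$ be the first epoch with $n_k\le\Theta^5$. Sum the last inequality over $k<k_1$, and use \eqref{eq:badsum} and the bound on $V_1$. This yields
\begin{equation}\label{eq:early}
\E V_{k_1}\ge\E\Psi(D^{k_1};0)-C\Theta\ge\E\OPT_T-C\Theta.
\end{equation}
The second inequality holds because $D^{k_1}$ has the same distribution as the total actual demand.

\medskip\noindent\emph{Step 2: Epochs with $\bar n<n_k\le\Theta^5$.}
Let $k_0$ be the first epoch with $n_k\le\Theta^7$. Use the box $Q=y^{k_0}+[0,\Theta^7]^\cE$, which contains $x^k$. The vector $y^{k_0}$ does not depend on the last $\Theta^5$ periods of either path.

Condition on all actual and historical requests outside epoch $k$. Then $Q$ is fixed, and $D^k=D^\circ+N'^k$ and $D^{k+1}=D^\circ+N^k$ for a fixed vector $D^\circ$. The plan $x^k$ does depend on $N'^k$, but it does not enter $\Gamma_{h_k}$. Theorem~\ref{thm:stability}(ii) with $R=\Theta^7$ gives
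\[
\E\,\Gamma_{h_k}(D^k,D^{k+1})\le C\Theta\log^3\Theta.
\]
We also have $\E\sum_j\pos{\Delta_j^k-h_k}\le\E\norm{\Delta^k}_2^2/h_k\le2n_k/h_k\le128\Theta$. Since $\Gamma_{h_k}(D^k,D^{k+1})\ge-2n_k$, Lemma~\ref{lem:epoch} implies
\[
\E[V_k-V_{k+1}]\le C\Theta\log^3\Theta+\epsilon_{k+1}+4n_k\Prob(\cG_k^c).
\]
There are at most $C\log\Theta$ such epochs, so their total expected loss is at most $C\Theta\log^4\Theta$.

\medskip\noindent\emph{Step 3: Epochs with $n_k\le\bar n$.}
By the first claim of Lemma~\ref{lem:epoch}, their total loss is at most $4\bar n$.

Combining \eqref{eq:early} with Steps 2 and 3 gives $\E\REV_T\ge\E\OPT_T-C\Theta\log^4\Theta$. Since $K/p_{\min}\ge2$, this proves the theorem.\qed

\section{The lower bound}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. Asymptotic notation refers to $m\to\infty$ with $\varepsilon$ fixed, uniformly over the allowed values of $s$. Let $\ell$ be the smallest even integer that is at least $(\log m)^{16/\varepsilon}$, and set
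\[
a=\sqrt{2(1+\varepsilon/8)\log\ell},\qquad w=\lceil\sqrt{as}\rceil,\qquad
q=\Bigl\lfloor\frac m{2(\ell+2)}\Bigr\rfloor,\qquad q_0=\lfloor q/\sqrt s\rfloor.
\]
The bounds on $s$ give $q_0\ge1$ and $\ell w=o(s)$. Since $a\to\infty$, we also have $\sqrt s=o(w)$ and $w=o(a\sqrt s)$.

\subsection{The instance}

The network consists of $q$ identical gadgets, $q_0$ test types, and one shared resource called the hub. The hub has capacity $B_*=\lfloor q(s-\ell w/4+w/4)\rfloor$.

Each gadget has $\ell$ input types, one collector type, and one output type. It has $\ell$ bit resources and $\ell$ stair resources, all of capacity $w$. Each input type has a private resource of capacity $s$, and the collector has a private resource of capacity $s-\ell w$. The table lists the actions other than rejection, with rewards in units of $1/(4\ell+6)$.
\begin{center}
\begin{tabular}{lll}\toprule
Type & Resource & Reward\\\midrule
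input $i$ & its private resource & $4\ell+6$\\
 & bit resource $i$ & $4\ell+5$\\
collector & its private resource, or any bit resource & $4\ell+4$\\
 & stair $i$, for $i=1,\ldots,\ell$ & $4(\ell+1-i)$\\
output & any stair with an odd index & $3$\\
 & the hub & $2$\\
test & the hub & $1$\\\bottomrule
\end{tabular}
\end{center}
We add types that can only be rejected until there are $m$ types. The largest menu has size $2\ell+2\le L_\varepsilon$.

The arrival distribution is indexed by vectors $\theta_g\in\{0,1\}^\ell$, one for each gadget $g$. Input $i$ of gadget $g$ has weight $\mu_j=s+(2\theta_{g,i}-1)a\sqrt s$, and every other type has weight $s$. Let $p=\mu/\norm\mu_1$. All entries of $p$ equal $(1+o(1))/m$.

For $b\in\{0,1\}$, let $\Prob_b$ be the model in which the $\theta_g$ are independent and uniform among the vectors whose number of ones $|\theta_g|$ has parity $b$, and the requests are then drawn from $p$.

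\subsection{The hindsight optimum depends on the parity}

Let $N_j$ be the number of actual requests of type $j$, and let $N_*$ be the total number of test requests. Consider an optimal assignment of the non-test requests when the hub has some capacity $B$. We claim that the inputs, then the collector, and then the output of each gadget fill their resources in decreasing order of reward.

Indeed, an input request that moves to its private resource gains at least one unit. A rejected input request that takes its bit resource displaces at most one collector request, and the net gain is at least one. A collector request that moves to a better resource gains at least $4$ and displaces at most one output request, which is worth $3$. Finally, an output request gains by taking any free place of higher reward.

Let $O(z)$ be the length of $[0,\pos z]\cap\bigcup_{i\le\ell,\ i\text{ odd}}[(i-1)w,iw]$. This function is $1$-Lipschitz, and $O(iw)=\lceil i/2\rceil w$ for $i=0,\ldots,\ell$. By the claim, the inputs of gadget $g$ use
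\[
X_g=\sum_{i=1}^\ell\min\bigl\{w,\pos{N_{\mathrm{input}(g,i)}-s}\bigr\}
\]
units of the bit resources. The number of its output requests that are left for the hub is
\[
S_g=\bigl[N_{\mathrm{output}(g)}-\ell w/2+O(N_{\mathrm{collector}(g)}-s+X_g)\bigr]_+.
\]
Put $S=\sum_gS_g$. The optimal reward of the non-test requests is $V_0+2\min\{B,S\}$ units, where $V_0$ does not depend on $B$. An assignment that accepts $y$ test requests therefore earns at most $V_0+2\min\{B_*-y,S\}+y$ units. Comparing with the hindsight optimum, its loss is
\begin{equation}\label{eq:loss}
\text{at least $y$ units if }S\ge B_*,\qquad\text{and at least $N_*-y$ units if }S+N_*\le B_*.
\end{equation}

\begin{lemma}\label{lem:parity}
We have $\Prob_1(S\ge B_*)=1-o(1)$ and $\Prob_0(S+N_*\le B_*)=1-o(1)$.
\end{lemma}

\begin{proof}
Under either prior, the bits $\theta_{g,i}$ are uniform and pairwise independent. Thus $\norm\mu_1$ has mean $T$ and variance at most $a^2sm$. With probability $1-o(1)$, it is within $m\sqrt s/4$ of $T$, and then $|Tp_j-\mu_j|\le\sqrt s$ for every $j$. Condition on any $\theta$ with this property.

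Each $N_j$ is binomial with variance at most $(1+o(1))s$. The $i$th term of $X_g$ equals $w\theta_{g,i}$ unless the input count deviates from its mean by at least $a\sqrt s-w-\sqrt s=(1-o(1))a\sqrt s$. By Bernstein's inequality, this has probability at most
\[
2\exp\bigl(-(1-o(1))a^2/2\bigr)=o(1/\ell).
\]
The counts of the collector and the output differ from $s$ by $O(\sqrt s)=o(w)$ in expectation. Hence
\[
\E\bigl|S_g-\bigl(s-\ell w/2+\lceil|\theta_g|/2\rceil w\bigr)\bigr|=o(w).
\]

Under $\Prob_b$, the variables $\lceil|\theta_g|/2\rceil=(|\theta_g|+b)/2$ are independent, with mean $\ell/4+b/2$ and variance at most $\ell=o(q)$. By the inequalities of Markov and Chebyshev, with probability $1-o(1)$,
\[
S=q(s-\ell w/4+bw/2)+o(qw).
\]
Moreover, $\E N_*\le2q_0s\le2q\sqrt s=o(qw)$. Both claims now follow from the definition of $B_*$.
\end{proof}

\subsection{A shorter sample hides the parity}

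\begin{lemma}\label{lem:hidden}
The distributions of $\lfloor(1-\varepsilon/2)T\rfloor$ requests under $\Prob_0$ and $\Prob_1$ have total variation distance $o(1)$.
\end{lemma}

\begin{proof}
Let $\alpha=1-\varepsilon/4$. Given $\theta$, draw a Poisson number of requests with mean $\alpha\norm\mu_1$. Since $\norm\mu_1=(1+o(1))T$, this number exceeds $(1-\varepsilon/2)T$ with probability $1-o(1)$. The type counts are independent Poisson variables with means $\alpha\mu_j$, and the order of the requests is uniform given the counts. It therefore suffices to compare the distributions of the counts.

Let $\nu_0$ and $\nu_1$ be the Poisson distributions with means $\lambda_0=\alpha(s-a\sqrt s)$ and $\lambda_1=\alpha(s+a\sqrt s)$. For one gadget, the difference between the laws of the input counts under the two priors is $2^{1-\ell}(\nu_0-\nu_1)^{\otimes\ell}$. Their total variation distance is thus $(1-\omega)^\ell$, where $\omega=\sum_x\min\{\nu_0(x),\nu_1(x)\}$.

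To bound $\omega$, let $Y$ be Poisson with mean $\sqrt{\lambda_0\lambda_1}$, and let $\mathcal L=Y\log(\lambda_1/\lambda_0)-(\lambda_1-\lambda_0)$ be the log-likelihood ratio at $Y$. The identity $\min\{x,y\}=\sqrt{xy}\,e^{-|\log(x/y)|/2}$ gives
\[
\omega=\exp\bigl(-(\sqrt{\lambda_1}-\sqrt{\lambda_0})^2/2\bigr)\,\E e^{-|\mathcal L|/2}.
\]
Here $(\sqrt{\lambda_1}-\sqrt{\lambda_0})^2=(\alpha+o(1))a^2$. The variable $\mathcal L$ has mean $O(a^3/\sqrt s)=o(1)$ and variance $O(a^2)$. By Jensen's inequality, for large $m$,
\[
\omega\ge\exp\bigl(-(\alpha+o(1))a^2/2\bigr)\ge\ell^{-1+\varepsilon/8},
\]
because $(1-\varepsilon/4)(1+\varepsilon/8)<1-\varepsilon/8$.

The gadgets are independent, and the other counts have the same law under both priors. The total variation distance between the counts is therefore at most $q\exp(-\ell^{\vareps/8})\le m\exp(-\log^2m)=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
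Fix a policy. With probability $1-o(1)$, the first $\lfloor\varepsilon T/2\rfloor$ periods contain at least $\varepsilon q_0s/4$ test requests. Let $\mathcal H$ be the event that the policy accepts at least half of the test requests of these periods. This event is determined by the policy's randomization and by at most $(1-\varepsilon/2)T$ requests, including the historical ones. Lemma~\ref{lem:hidden} gives
\[
\Prob_1(\mathcal H)+\Prob_0(\mathcal H^c)\ge1-o(1).
\]
The loss is nonnegative on every sample path. By \eqref{eq:loss} and Lemma~\ref{lem:parity}, the expected regrets under the two priors sum to at least
\[
(1-o(1))\,\frac{\varepsilon q_0s}{8(4\ell+6)}\ge\frac{c\,\varepsilon\,m\sqrt s}{\ell^2}.
\]
For large $m$, this exceeds $2\sqrt{mT}/L_\varepsilon$. Some distribution in the support of one of the priors therefore has the stated regret.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

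We have located the amount of historical data at which the minimax regret of online matching drops from about $\sqrt{mT}$ to about $m$. It is one sample path. At that point, a first-order policy has a nearly optimal regret bound that is independent of the horizon, even for nonstationary arrivals.

Several questions remain. Lemma~\ref{lem:compression} relies on each action using a single resource, so our upper bound does not cover multi-item orders or general network revenue management. The menus in the lower bound have polylogarithmic size, and we do not know whether the threshold is the same for bounded menus. We have not determined the width of the transition or the best logarithmic factors. Finally, our gradient steps are performed at the starts of the epochs. Their number per period is bounded only on average, whereas the policy of \citet{LZ} makes exactly one update in each period.

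\begin{thebibliography}{99}\small
\bibitem[Arlotto and Gurvich(2019)]{AG} Arlotto, A. and Gurvich, I. (2019). Uniformly bounded regret in the multisecretary problem. \emph{Stochastic Systems}, 9(3).
\bibitem[Balseiro et~al.(2023a)]{BKMSW} Balseiro, S., Kumar, R., Mirrokni, V., Sivan, B., and Wang, D. (2023a). Robust budget pacing with a single sample. \emph{ICML}.
\bibitem[Balseiro et~al.(2023b)]{BLM} Balseiro, S., Lu, H., and Mirrokni, V. (2023b). The best of many worlds: Dual mirror descent for online allocation problems. \emph{Operations Research}, 71(1).
\bibitem[Beck and Teboulle(2009)]{BT} Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM Journal on Imaging Sciences}, 2(1).
\bibitem[Besbes et~al.(2025)]{BKK} Besbes, O., Kanoria, Y., and Kumar, A. (2025). Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. \emph{Operations Research}.
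\bibitem[Bumpensanti and Wang(2020)]{BW} Bumpensanti, P. and Wang, H. (2020). A re-solving heuristic with uniformly bounded loss for network revenue management. \emph{Management Science}, 66(7).
\bibitem[Eldan et~al.(2020)]{EMZ} Eldan, R., Mikulincer, D., and Zhai, A. (2020). The CLT in high dimensions: Quantitative bounds via martingale embedding. \emph{Annals of Probability}, 48(5).
\bibitem[Feng et~al.(2026)]{FJW} Feng, Y., Jiang, J., and Wang, Y. (2026). Non-stationary online resource allocation: Learning from a single sample. arXiv:2602.18114.
\bibitem[Ghuge et~al.(2025)]{GSW} Ghuge, R., Singla, S., and Wang, Y. (2025). Single-sample and robust online resource allocation. \emph{STOC}.
\bibitem[Jasin and Kumar(2012)]{JK} Jasin, S. and Kumar, S. (2012). A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. \emph{Mathematics of Operations Research}, 37(2).
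\bibitem[Lepski et~al.(1999)]{LNS} Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113.
\bibitem[Li et~al.(2024)]{LWZ} Li, G., Wang, Z., and Zhang, J. (2024). Infrequent resolving algorithm for online linear programming. arXiv:2408.00465.
\bibitem[Li and Zhang(2026)]{LZ} Li, M. and Zhang, J. (2026). A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895.
\bibitem[Littlestone and Warmuth(1986)]{LW} Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Manuscript.
\bibitem[Nesterov(2005)]{Nesterov} Nesterov, Y. (2005). Smooth minimization of non-smooth functions. \emph{Mathematical Programming}, 103.
\bibitem[Pisier(1986)]{Pisier} Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Mathematics}, 1206.
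\bibitem[Vera and Banerjee(2021)]{VB} Vera, A. and Banerjee, S. (2021). The Bayesian prophet: A low-regret framework for online decision making. \emph{Management Science}, 67(3).
\bibitem[Vershynin(2018)]{Vershynin} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Wu and Yang(2016)]{WY} Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 62(6).
\bibitem[Wyner(1975)]{Wyner} Wyner, A. (1975). The wire-tap channel. \emph{Bell System Technical Journal}, 54(8).
\bibitem[Xu et~al.(2026)]{XSGYJ} Xu, H., Shen, O., Glynn, P., Ye, Y., and Jaillet, P. (2026). A single-sample polylogarithmic regret bound for nonstationary online linear programming. arXiv:2603.14673.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:algorithm}}

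\subsection{Proof of Lemma~\ref{lem:opt}}

Following \citet{Nesterov}, replace the penalty $\pos s$ of resource $i$ by $\max_{0\le\lambda\le1}\{\lambda s-\gamma_i\lambda^2/2\}$. This changes the objective by at most $\sum_i\gamma_i/2\le\beta Kn_k/2$.

Use the norm given by $\norm z^2=\sum_j\norm{z_j}_2^2/\widehat N_j^k$. By the Cauchy--Schwarz inequality, $\sum_i(Wz)_i^2/\gamma_i\le\norm z^2/\beta$. The smoothed objective is therefore $(1/\beta)$-smooth in this norm, and \eqref{eq:step} is its projected gradient step. The squared diameter of $\cZ_k$ is at most $2n_k$.

For an $L$-smooth concave function on a convex set of diameter $\Delta$, the accelerated method has error at most $2L\Delta^2/I^2$ after $I$ steps \citep[Theorem~4.4]{BT}. The total error is thus at most
\[
\frac{\beta Kn_k}2+\frac{4n_k}{\beta I_k^2}=\frac{(K+2)n_k}{I_k}\le\epsilon_k.
\]
Since $n_k\le2^{1-k}T$, we have $\sum_k\sqrt{n_k/T}\le3.5$. Hence $\sum_k\epsilon_k\le7mK\le7\Theta$. At most $\min\{m,n_k\}$ types have a positive forecast in epoch $k$, so the number of block updates is at most $\sum_k(\sqrt{n_kT}+n_k)\le6T$.\qed

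\subsection{Proof of Proposition~\ref{prop:standard}}

(i) Let $b_i=\min\{B_i/T,1\}$ for $i\in[d]$, and start with prices $\lambda_1=0$. In period $t$, select the action that maximizes $r_{J_ti}-\lambda_{t,i}$, where rejection has price zero, and execute it if capacity remains. Let $r_t$ and $w_t\in\{0,1\}^d$ be the reward and the consumption of the selected action. Let $\lambda_{t+1}$ be the projection of $\lambda_t+\eta(w_t-b)$ onto $[0,1]^d$.

Weak duality gives $\E[r_t-\lambda_t\cdot(w_t-b)]\ge\E\OPT_T/T$. For every $\lambda\in[0,1]^d$, the projection satisfies
\[
2\eta\,(\lambda-\lambda_{t+1})\cdot(w_t-b)\le\norm{\lambda-\lambda_t}_2^2-\norm{\lambda-\lambda_{t+1}}_2^2.
\]
The total upward movement of the prices is at most $\eta T$, so $\sum_t\norm{\lambda_{t+1}-\lambda_t}_1\le2\eta T$. Summing over $t$ and maximizing over $\lambda$ gives
\[
\Bigl\lVert\Bigl[\sum_t(w_t-b)\Bigr]_+\Bigr\rVert_1\le\sum_t\lambda_t\cdot(w_t-b)+\frac d{2\eta}+2\eta T.
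\]
The left side bounds the reward lost for lack of capacity. With $\eta=\frac12\sqrt{d/T}$, we obtain $\Reg_T\le2\sqrt{dT}\le2\sqrt{mKT}$.

(ii) Take $\lfloor m/2\rfloor$ resources of capacity $B=\lfloor3s/2\rfloor$. Give each resource its own high type, with reward $1$, and its own low type, with reward $1/2$. For $s\ge C$, the event $N_{\mathrm{high}}\le B\le N_{\mathrm{high}}+N_{\mathrm{low}}$ has probability at least $31/32$. On this event, the loss at the resource is half the sum of its unused capacity and its number of rejected high requests.

Consider the last $m$ periods. If the resource is exhausted at their start, a high request arrives and is rejected with probability at least $1-1/e$. Otherwise, neither type arrives with probability $(1-2/m)^m\ge1/16$, and capacity is left unused. Each resource therefore contributes at least $1/64$ to the regret.\qed

\section{Proof of Lemma~\ref{lem:coupling}}

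We work in the span of the $a_t$, where $\Sigma=\sum_ta_ta_t^T$ is invertible. Realize $\varsigma_t$ as the value of an independent Brownian motion at its exit time $\tau_t$ from $[-1,1]$. The function $q(s)=\Prob(\tau_t>s)$ satisfies $\int_0^\infty q(s)\,ds=1$ and $q(s)\le2e^{-s}$.

Let $\Sigma_s=\sum_t\mathbf 1\{\tau_t>s\}a_ta_t^T$. By martingale representation, on an enlarged probability space, $X=\int_0^\infty\Sigma_s^{1/2}\,d\mathbf B_s$ for a standard Brownian motion $\mathbf B$. The vector $Z=\int_0^\infty(q(s)\Sigma)^{1/2}\,d\mathbf B_s$ is Gaussian with covariance $\Sigma$, and
\[
\E\norm{X-Z}_2^2=\int_0^\infty\E\bigl\lVert\Sigma_s^{1/2}-(q(s)\Sigma)^{1/2}\bigr\rVert_F^2\,ds.
\]

For matrices $P\succeq0$ and $Q\succ0$, we have $\norm{P^{1/2}-Q^{1/2}}_F^2\le\operatorname{tr}\bigl((P-Q)^2Q^{-1}\bigr)$. To see this, expand both sides in the two eigenbases and use $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$. By the independence of the $\tau_t$, the integrand is therefore at most
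\[
(1-q(s))\sum_t\norm{a_t}_2^2\,a_t^T\Sigma^{-1}a_t\le m.
\]
It is also at most $4q(s)\operatorname{tr}\Sigma\le8ne^{-s}$. Hence $\E\norm{X-Z}_2^2\le m\log(8n)+1$. The lemma follows from $\norm{X-Z}_1\le\sqrt m\,\norm{X-Z}_2$.\qed

\end{document}
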